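# When Is the Optimal Convex Hedge a Knock-Out Option? An Iterated Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy that minimizes the convex risk of the shortfall superhedges $\widetilde\varphi H$, where $H$ is the claim and $\widetilde\varphi$ is a randomized test. The generalized Neyman–Pearson lemma makes $\widetilde\varphi$ equal to $0$ or $1$ off a boundary set. In an incomplete market this set depends on an unknown dual solution and need not be negligible.

For Itô prices in an arbitrary filtration, we show that randomization is governed by the risk premium at maturity and by the uncertainty about $H$ that remains a time $h$ before maturity. For the expected shortfall the threshold has order $\sqrt{2h\log\log(1/h)}$. We find the sharp constant for general claims and for claims independent of the market. If the risk premium does not vanish, the optimal hedge of the usual unhedgeable claims is therefore unique and is a true knock-out option. Related results hold for law-invariant convex risk measures.

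## 1 Introduction

A seller who cannot afford to superhedge a claim $H$ must decide where to accept a shortfall, and how large it should be. Föllmer and Leukert (1999, 2000) turned this decision into a testing problem: the best strategy superhedges $\widetilde\varphi H$ for an optimal randomized test $\widetilde\varphi$. Rudloff (2007) extended the method to convex risk measures and interpreted the modified claim, by the $0$-$1$-structure of the test, as a knock-out option.

This structure fixes $\widetilde\varphi$ where two densities differ and is silent where they agree. For the expected shortfall in a complete market, it suffices that the pricing density has no atom. In an incomplete market that density solves an optimization problem, and the solution may have an atom at exactly the critical level. The general results (Cvitanić, 2000; Cvitanić and Karatzas, 2001; Rudloff, 2007; Rudloff and Karatzas, 2010) therefore contain an undetermined $[0,1]$-valued random variable.

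The closest earlier work is Leung, Song and Yang (2013). Their Theorem 2.10 gives a non-randomized optimal test in three cases: both hypotheses are simple and a continuous random variable is available; there is a continuous random variable independent of all the densities; or the boundary set of the dual solution is null. They also solve factor models with a constant or stock benchmark, using the minimal martingale measure. For a general unhedgeable claim, the first two conditions are not available and the third is a hypothesis on the unknown solution.

We ask what, in terms of the market and the claim alone, decides whether the test randomizes. Let $\theta$ be the market price of risk and $L=(1-\widetilde\varphi)H$ the optimal shortfall. For the expected shortfall we prove that, on the event $\{0<L<H\}$,
$$
L\cdot\liminf_{t\uparrow T}|\theta_t|\;\le\;\sup_{k<H}\,\limsup_{t\uparrow T}\frac{E[(k-H)^+\mid\mathcal F_t]}{\sqrt{2(T-t)\log\log\frac1{T-t}}},
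$$
and that equality can occur. The right side vanishes for the usual options on non-traded assets and life insurance claims. When the risk premium does not vanish, such claims are thus covered in full or not at all.

For claims independent of the market we obtain a second threshold, with a factor $2$, and an endowment insurance that changes its behaviour exactly there. For the Average Value at Risk, we show that a knock-out call on $H$ is optimal, a form known in complete markets (Melnikov and Smirnov, 2012). Throughout, traded prices are continuous, while the claim and the filtration may jump.

Section 2 introduces the model and the quantities that measure late information. In Section 3 we study the dual process near maturity and prove the main theorem. Section 4 shows that both constants are optimal.

## 2 Formulation of the Problem

Let $(\Omega,\mathcal F,P)$ carry a filtration $(\mathcal F_t)_{t\in[0,T]}$ satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. Let $W$ be a $d$-dimensional $(\mathcal F_t)$-Brownian motion. Discounted prices follow
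$$
dS_t=\Sigma_t\,dW^*_t,\qquad W^*_t=W_t+\int_0^t\theta_s\,ds,
$$
where $\Sigma$ and $\theta$ are predictable and $\Sigma_t$ is invertible. The filtration may contain any further information.

A value process has the form $V_0+\int\pi\,dW^*$, with $\pi$ predictable and $\int_0^T|\pi_t|^2dt<\infty$. It is admissible if it is nonnegative. We write $\mathcal P$ for the set of equivalent local martingale measures, and put
$$
\theta^*=\sup_t|\theta_t|,\qquad \underline\theta=\liminf_{t\uparrow T}|\theta_t|,\qquad Z=\mathcal E\Big(-\int\theta\,dW\Big).
$$
For every value process $V$, the product $ZV$ is a constant plus a stochastic integral with respect to $W$.

**Assumption 2.1.** We have $\mathcal P\neq\emptyset$, $\theta^*\in L^2$ and $0\le H\in L^2$. The capital is $v>0$, and $\rho:L^1\to\mathbb R$ is a convex risk measure.

The static problem is
$$
\min_{\varphi\in R_0}\rho((\varphi-1)H),\qquad R_0=\Big\{0\le\varphi\le1:\ \sup_{P^*\in\mathcal P}E^{P^*}[\varphi H]\le v\Big\}.
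$$
We use Theorems 3.1, 4.3 and 4.5 of Rudloff (2007), whose proofs do not need a finite superhedging price for $H$. They show that an optimal test exists and that superhedging the modified claim solves the dynamic problem. Fix any optimal test $\widetilde\varphi$, put
$$
X=\widetilde\varphi H,\qquad L=H-X,
$$
and let $V$ be an admissible value process with $V_0=v$ and $V_T\ge X$. The same theorems give a bounded probability density $G$ such that $\widetilde\varphi$ maximizes $E[G\varphi H]$ over $R_0$ and
$$
\rho(-L')\ge\rho(-L)+E[G(L'-L)]\qquad\text{for all }L'\in L^1.\tag{1}
$$
We call $X$ a *knock-out option* if $X=HI_A$ for some event $A$.

**Definition 2.2.** An interval $(\alpha,\beta)$ with $0\le\alpha<\beta\le\infty$ is *flat* if there is $c>0$ such that $G\ge c$ on $\{L>\alpha\}$ and $G\le c$ on $\{L<\beta\}$.

For the *expected shortfall*, $\rho(-L)=E[L]$, the interval $(0,\infty)$ is flat. The Average Value at Risk at level $\lambda\in(0,1)$ is
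$$
\mathrm{AVaR}_\lambda(-L)=\min_{\alpha}\{\alpha+\lambda^{-1}E[(L-\alpha)^+]\},
$$
and the minimum is attained at any $(1-\lambda)$-quantile $\alpha$ of $L$. Here $G\le1/\lambda$, with $G=1/\lambda$ on $\{L>\alpha\}$ and $G=0$ on $\{L<\alpha\}$. So $(\alpha,\infty)$ is flat.

To measure late information, consider the càdlàg martingales
$$
p_t(k)=E[(k-H)^+\mid\mathcal F_t],\quad u_t(k)=E[(H-k)^+\mid\mathcal F_t],\quad q_t(k)=P(H<k\mid\mathcal F_t).
$$
With $\psi(h)=\sqrt{2h\log\log(1/h)}$ for small $h$, define the $[0,\infty]$-valued random variables
$$
\gamma=\sup_{k<H}\limsup_{t\uparrow T}\frac{p_t(k)}{\psi(T-t)},\qquad
\delta=\sup_{k<H}\limsup_{t\uparrow T}\frac{q_t(k)}{\psi(T-t)}.
$$
Here and in the next definition $k$ is rational. Other strikes are handled by monotonicity in $k$.

**Definition 2.3.** The claim is *regular* if, almost surely, $p_t(k)=o(\sqrt{T-t})$ for all $k<H$ and $u_t(k)=o(\sqrt{T-t})$ for all $k>H$. It is *orthogonal* if $[q(k),W]=0$ for all $k$.

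A regular claim has $\gamma=0$. A claim is orthogonal if $(\mathcal F_t)$ is generated by two independent filtrations, with $W$ adapted to the first and $H$ measurable for the second.

**Lemma 2.4.** *Suppose that $r\ge1$, $\nu>0$, and that there are $\mathcal F_t$-measurable $H_t$ with $E|H-H_t|^r\le C(T-t)^{1/2+\nu}$. Then $H$ is regular.*

*Proof.* Put $t_n=T-2^{-n}$ and $\xi_n=|H-H_{t_n}|^r$. By Doob's inequality and the Borel–Cantelli lemma, almost surely
$$
\sup_{t\le T}E[\xi_n\mid\mathcal F_t]\le2^{-n(1+\nu)/2}\quad\text{for large }n.
$$
In particular $H_{t_n}\to H$. If $k<H-2\epsilon$, then $H_{t_n}>k+\epsilon$ for large $n$. On this $\mathcal F_{t_n}$-event, $(k-H)^+\le\epsilon^{1-r}\xi_n$. Hence $p_t(k)\le\epsilon^{1-r}2^{-n(1+\nu)/2}$ for $t\in[t_n,t_{n+1}]$. The argument for $u_t(k)$ is symmetric. ∎

**Remark 2.5.** With $r$ large, the lemma covers Hölder functions of the terminal value of a diffusion with coefficients of linear growth, or of a fractional Brownian motion with any Hurst index. With $r=2$, it covers Lipschitz functions of the terminal value of a square-integrable Lévy process. It also covers such payoffs multiplied by the survival indicator of an independent lifetime with bounded density.

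## 3 The Static Optimization Problem

### 3.1 The Plan

Fix a flat interval $(\alpha,\beta)$. After dividing $G$ by $c$, we may assume $c=1$. We study the event
$$
D=\{X>0,\ \alpha<L<\beta\}.
$$
For the expected shortfall and $(\alpha,\beta)=(0,\infty)$, this is the event of a partial loss. We proceed in three steps.

1. We construct a dual process $Y$ with $Y_T=1$ on $D$, and confine it to a window around $1$ whose width is given by the late information (Lemmas 3.1 and 3.2).
2. We show that the risk premium forces a minimal volatility on $Y$ (Lemma 3.3).
3. We determine how wide the window must be to contain such a process (Lemma 3.4 and Theorem 3.5).

### 3.2 The Dual Process

The first lemma is the duality of Cvitanić (2000) and Cvitanić and Karatzas (2001), written for processes. We use it in place of the mixture of martingale measures in Rudloff (2007).

A *deflator* is a nonnegative càdlàg adapted process $Y$ such that $YV'$ is a supermartingale for every admissible $V'$. We need the following part of Kramkov and Schachermayer (1999, Proposition 3.1): if $\eta\ge0$ and $E[\eta V'_T]\le yV_0'$ for every admissible $V'$, then $\eta\le Y_T$ for a deflator with $Y_0=y$.

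**Lemma 3.1.** *There is a deflator $Y$ such that $YV$ is a martingale, $Y_TV_T=Y_TX$, and*
$$
Y_T\ge G\ \text{ on }\{L>0\},\qquad Y_T\le G\ \text{ on }\{X>0\}.\tag{2}
$$

*Proof.* Apply the minimax theorem to $E[\varphi(H\wedge n)(G-\eta)]+vE[\eta]$. Here $\varphi$ ranges over the weakly* compact set of all tests, and $\eta$ over the convex cone $\{y\,dP^*/dP:y\ge0,\ P^*\in\mathcal P\}$. The sup-inf is at most $E[GX]$. So the cone contains $\eta_n$ with
$$
E[(H\wedge n)(G-\eta_n)^+]+vE[\eta_n]\le E[GX]+1/n.
$$
Along a subsequence, $E[\eta_n]\to y<\infty$. By Komlós' theorem, forward convex combinations converge almost surely to some $\eta$. Convexity and Fatou's lemma give
$$
E[H(G-\eta)^+]+vy\le E[GX],
$$
and $E[\eta V_T']\le yV_0'$ for admissible $V'$. Choose a deflator with $Y_0=y$ and $Y_T\ge\eta$. Then
$$
E[GX]\le E[H(G-Y_T)^+]+E[Y_TX]\le E[GX]-vy+E[Y_TV_T]\le E[GX].
$$
Equality holds throughout. Thus $X(G-Y_T)=H(G-Y_T)^+$, $Y_TX=Y_TV_T$ and $E[Y_TV_T]=yv$, which proves all the assertions. ∎

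On $D$ we obtain $Y_T=1$ and $V_T=X$. Put
$$
\Xi_t=E[H^2+(\theta^*)^2\mid\mathcal F_t],\qquad\varepsilon_t=\sqrt{T-t}\;\Xi_t.
$$
For $x\ge0$ define the martingale
$$
\Pi^x=I_{\{x>0\}}\,p(x+\alpha)+\|G\|_\infty\,u(x+\beta),\qquad\text{where }u(\infty)=0.
$$

**Lemma 3.2.** *For each $x\ge0$, almost surely for all $t\in[0,T]$,*
$$
E[X\mid\mathcal F_t]\le V_t+\varepsilon_t,\tag{3}
$$
$$
(1-Y_t)(x-V_t)\le\varepsilon_t+\Pi^x_t.\tag{4}
$$
*If $(\alpha,\beta)=(0,\infty)$ and $H$ is orthogonal, then also*
$$
(1-Y_t-q_t(x))(x-V_t)\le\varepsilon_t.\tag{5}
$$

*Proof.* By right-continuity it suffices to fix $t$. Since $ZV$ is a supermartingale,
$$
E[X\mid\mathcal F_t]-V_t\le E[H(1-Z_T/Z_t)^+\mid\mathcal F_t].
$$
Moreover,
$$
(1-Z_T/Z_t)^+\le\Big|\int_t^T\theta\,dW\Big|+\Big(\int_t^T|\theta_s|^2ds\Big)^{1/2}.
$$
The Cauchy–Schwarz inequality and the Itô isometry now give (3).

Next we claim that
$$
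(1-Y_T)(x-X)\le\Pi^x_T.\tag{6}
$$
The left side is positive in only two cases.

- If $Y_T<1$ and $x>X$, then $x>0$, and $L\le\alpha$ by (2). Hence $x-X\le(x+\alpha-H)^+$.
- If $Y_T>1$ and $x<X$, then (2) gives $Y_T\le G$ and $L\ge\beta$. Hence $X-x\le(H-x-\beta)^+$.

This proves (6). As $Y$ is a supermartingale and $YV$ is a martingale,
$$
Y_t(x-V_t)\ge E[Y_T(x-X)\mid\mathcal F_t].\tag{7}
$$
Combining (7), (6) and (3) gives (4).

In the last case, (6) and $X\le H$ imply $Y_T(x-X)\ge(x-X)I_{\{H\ge x\}}$. By orthogonality, $ZV(1-q(x))$ is a nonnegative local martingale. So the proof of (3) gives
$$
E[XI_{\{H\ge x\}}\mid\mathcal F_t]\le(1-q_t(x))V_t+\varepsilon_t.
$$
Now (5) follows from (7). ∎

### 3.3 The Dual Process Near Maturity

Fix $0<a<b$, $t_0<T$ and a continuous function $m:[t_0,T]\to(0,\infty)$. Define the stopping time
$$
\sigma=T\wedge\inf\Big\{t\ge t_0:\ V_t\notin(a,b)\ \text{ or }\ \int_{t_0}^tI_{\{|\theta_s|Y_s<m_s\}}\,ds>0\Big\}.
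$$
In this subsection we work on the time interval $[t_0,T]$ and on the $\mathcal F_{t_0}$-event $\{\sigma>t_0\}$. Up to and including $\sigma$ we have $a\le V\le b$. Also $|\theta|Y\ge m$ almost everywhere before $\sigma$.

**Lemma 3.3.** *The stopped process $Y^\sigma$ is a martingale, and $d[Y,W]=-Y\theta\,dt$ on $[t_0,\sigma]$.*

*Proof.* Let $B$ be a value process stopped at $\sigma$, with $B_{t_0}=0$ and $|B|\le a/2$. Both $a/2+B$ and $V^\sigma-a/2-B$ are nonnegative, with bounded positive initial values. Dividing by these values and holding cash before $t_0$ gives admissible processes. Hence the products of both processes with $Y^\sigma$ are supermartingales. Their sum $(YV)^\sigma$ is a martingale, so each of them is a martingale.

The choice $B=0$ proves the first assertion. Now take for $B$ a small multiple of a localized component of $W^*-W^*_{t_0}$. Integration by parts shows that $[Y,W]+\int Y\theta\,dt$ is a local martingale on $[t_0,\sigma]$. It is continuous and of finite variation, hence constant. ∎

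Put $w_t=(\int_t^Tm_s^2\,ds)^{1/2}$, and let $\Psi(z)=E[(z+\zeta)^+]$ with $\zeta$ standard normal. The first part of the next lemma is a convex comparison in the manner of Hajek (1985).

**Lemma 3.4.** *Let $N$ be a martingale stopped at $\sigma$, with $d[N,W]=\pm Y\theta\,dt$ on $[t_0,\sigma]$. Then*
$$
w_t\Psi(N_t/w_t)\le E[N_\sigma^++w_\sigma\mid\mathcal F_t]\qquad\text{on }\{\sigma>t\}.\tag{8}
$$
*If in addition $N_\sigma^+\le K\varepsilon_\sigma$ for a constant $K$, then*
$$
\int_{t_0}^T\Psi(N_t/w_t)\,\frac{dt}{T-t}<\infty\qquad\text{a.s. on }\{\sigma=T\}.\tag{9}
$$

*Proof.* The Kunita–Watanabe inequality gives $d\langle N^c\rangle\ge m^2dt$ before $\sigma$. The function $f(t,z)=w_t\Psi(z/w_t)$ is convex in $z$. It satisfies $f_t+\frac12m^2f_{zz}=0$ and $0\le f\le z^++w_t$.

By Itô's formula, in which the jump terms are nonnegative, $f(t\wedge\sigma,N_t)$ is a local submartingale on $[t_0,T)$. The bound on $f$ makes it a submartingale. For $t<t'<T$ we therefore have, on $\{\sigma>t\}$,
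$$
f(t,N_t)\le E[N_{t'}^++w_{t'\wedge\sigma}\mid\mathcal F_t]\le E[N_\sigma^++w_{t'\wedge\sigma}\mid\mathcal F_t].
$$
Letting $t'\uparrow T$ gives (8).

Since $w_t$ is comparable to $\sqrt{T-t}$, (8) and Fubini's theorem yield
$$
E\int_{t_0}^\sigma\Psi(N_t/w_t)\frac{dt}{T-t}
\le K'E\Big[I_{\{\sigma<T\}}(1+\Xi_\sigma)\sqrt{T-\sigma}\int_{t_0}^\sigma\frac{dt}{(T-t)^{3/2}}\Big]
\le2K'(1+\Xi_0).
$$
This proves (9). ∎

The iterated logarithm comes from (9). Substitute $s=\log\frac1{T-t}$, so that $ds=dt/(T-t)$. As $z\to\infty$ we have $\Psi(-z)\sim(2\pi)^{-1/2}z^{-2}e^{-z^2/2}$. Hence $\Psi(-\sqrt{2\log s})$ has order $1/(s\log s)$, which is not integrable.

If $N$ and $N'$ both satisfy (9), then so does their maximum. For constant $m$ it follows that, almost surely on $\{\sigma=T\}$,
$$
\max(N_t,N'_t)<-m\,\psi(T-t)\quad\text{for times }t\text{ arbitrarily close to }T.\tag{10}
$$

### 3.4 The Randomization Set

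We can now state the main theorem.

**Theorem 3.5.** *Let $\widetilde\varphi$ be any optimal test and let $(\alpha,\beta)$ be flat. The following hold almost surely on $D=\{X>0,\ \alpha<L<\beta\}$.*

*(i) If $\beta=\infty$, then $\underline\theta\,(L-\alpha)\le\gamma$.*

*(ii) If $(\alpha,\beta)=(0,\infty)$ and $H$ is orthogonal, then $2\underline\theta\le\delta$.*

*(iii) If $H$ is regular, then $\underline\theta=0$.*

*Proof.* All parameters below are rational. We may therefore discard one null set and argue at a fixed point of $D$ with $\underline\theta>0$. Choose a constant $0<m<\underline\theta$ and
$$
0<a<X<b<x<H-\alpha.
$$
Since $V_T=X$, we have $V_t\in(a,b)$ near $T$. If also $\liminf_{t\uparrow T}Y_t\ge1$, then $\sigma=T$ for some $t_0<T$. Note that $\varepsilon_t=O(\sqrt{T-t})$.

(i) We may assume $\gamma<\infty$. By (4), for $t$ near $T$,
$$
1-Y_t\le\frac{\varepsilon_t+p_t(x+\alpha)}{x-b}\longrightarrow0.\tag{11}
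$$
So $\sigma=T$ for a suitable $t_0$. Put $N=Y^\sigma-1$. Since $\Pi^0=0$, inequality (4) with $x=0$ gives $N_\sigma^+\le\varepsilon_\sigma/a$ on all of $\{\sigma>t_0\}$. Thus (10) applies with $N'=N$. Together with (11), it gives $m(x-b)\le\gamma$. Now let $m\uparrow\underline\theta$, $b\downarrow X$ and $x\uparrow H-\alpha$.

(ii) We may assume $\delta<\infty$. By (5), $1-Y_t\le q_t(x)+\varepsilon_t/(x-b)\to0$, so again $\sigma=T$ for a suitable $t_0$. Take $N$ as before, and let $N'=(1-Y-q(x))^\sigma$. By orthogonality, $d[N',W]=Y\theta\,dt$ up to $\sigma$. By (5), $(N'_\sigma)^+\le\varepsilon_\sigma/(x-b)$. Since $N+N'=-q(x)^\sigma$, (10) gives $q_t(x)>2m\psi(T-t)$ at times arbitrarily close to $T$. Hence $2m\le\delta$, and we let $m\uparrow\underline\theta$.

(iii) Choose the parameters so that there is also an $x'$ with $(H-\beta)^+<x'<a$. By regularity, the martingale $\Pi=\Pi^x+\Pi^{x'}$ is $o(\sqrt{T-t})$ at our point. Inequality (4), for $x$ and for $x'$, gives a constant $K$ with
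$$
|Y_t-1|\le K(\varepsilon_t+\Pi_t)\qquad\text{whenever }a\le V_t\le b.
$$
So $\sigma=T$ for a suitable $t_0$. Add the inequalities (8) for $Y^\sigma-1$ and $1-Y^\sigma$, and use $\Psi(z)+\Psi(-z)\ge\sqrt{2/\pi}$. For rational $t$ we get, on $\{\sigma>t\}$,
$$
m\sqrt{2/\pi}\le E\big[(K\Xi_\sigma+2m)I_{\{\sigma<T\}}\mid\mathcal F_t\big]+\frac{K\Pi_t}{\sqrt{T-t}}.
$$
Because $\{\sigma<T\}\in\mathcal F_{T-}$, the first term on the right tends to zero on $\{\sigma=T\}$. The second tends to zero at our point. This is a contradiction. ∎

**Corollary 3.6.** *Assume $\underline\theta>0$ almost surely.*

*(a) For the expected shortfall, suppose that $\gamma=0$, or that $H$ is orthogonal and $\delta<2\underline\theta$. Then the optimal modified claim is unique and is a knock-out option.*

*(b) For $\mathrm{AVaR}_\lambda$, suppose that $\gamma=0$. Then $(H-\alpha)^+I_A$ is optimal for some $\alpha\ge0$ and some event $A$.*

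*(c) If $\rho$ is law-invariant and $H$ is regular, then for each $c>0$ the loss takes at most two values on $\{G=c,\ X>0\}$.*

*(d) Let $\rho$ be a convex combination of the expected shortfall, with positive weight, and of $\mathrm{AVaR}_{\lambda_1},\dots,\mathrm{AVaR}_{\lambda_n}$. If $H$ is regular, every optimal claim satisfies*
$$
X\in\{0,\ H,\ H-\alpha_1,\dots,H-\alpha_n\}\quad\text{a.s.},
$$
*where $\alpha_i$ is a $(1-\lambda_i)$-quantile of $L$.*

*Proof.* (a) By the theorem, every optimal claim is a knock-out option. The average of two optimal claims is optimal, so the two must coincide.

(b) Let $\alpha$ be a $(1-\lambda)$-quantile of $L$ and put $A=\{L\le\alpha\}$. By (i), $X=0$ off $A$. The claim $(H-\alpha)^+I_A$ is at most $X$, hence affordable. Its loss $L'$ satisfies $(L'-\alpha)^+=(L-\alpha)^+$, so its risk is no larger.

(c) The probability space is atomless, so there is an $L'$ with the law of $L$ that is comonotone with $G$. By (1), $E[GL']\le E[GL]$. Thus equality holds in the Hardy–Littlewood inequality, and $G$ and $L$ are comonotone. Let $\alpha$ and $\beta$ be the essential infimum and supremum of $L$ on $\{G=c\}$. If $\alpha<\beta$, comonotonicity makes $(\alpha,\beta)$ flat, and (iii) applies.

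(d) By the sum rule for subgradients, $G$ is the corresponding combination of $1$ and of densities of the form described after Definition 2.2. Hence each component of $(0,\infty)\setminus\{\alpha_1,\dots,\alpha_n\}$ is flat. Apply (iii). ∎

**Remark 3.7.** Part (a) also applies to quantile hedging. Let $H>0$ with $E[1/H]<\infty$, and let $dQ/dP$ be proportional to $1/H$. Maximizing the expected success ratio $E[\varphi]$ is the same as minimizing the expected shortfall under $Q$. Suppose that Assumption 2.1 and the hypotheses of (a) hold under $Q$. Then the optimal ratio is an indicator, so a unique success set of maximal probability exists.

An example is $d=1$, constant $\theta$, and $H=\exp(\mu W_T+\nu B_T)$, where $B$ is an independent Brownian motion and $\mu\ne\theta$. The risk premium under $Q$ is then $\theta-\mu$.

## 4 Optimality of the Constants

In this section $d=1$, $\theta>0$ is constant and $\rho$ is the expected shortfall, so that $D=\{0<X<H\}$. The filtration is generated by $W$ and by $I_{\{\tau\le t\}}$ for a random time $\tau$. We write $(\mathcal F^W_t)$ for the filtration of $W$, and put $dP^*=Z_T\,dP$.

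### 4.1 A Claim That Attains the General Bound

We let default occur only when the dual process touches the lower edge of its window. The hazard process is obtained by Skorokhod reflection.

**Theorem 4.1.** *There are $\tau$, a claim $H$ with values in $\{0,1,2\}$, and a capital $v$ for which the optimal modified claim is unique, $P(D)>0$, and $\theta L=\gamma$ on $D$.*

*Proof.* By the law of the iterated logarithm for the time-reversed Brownian motion,
$$
\sup_{h'\le h}\frac{\log(Z_T/Z_{T-h'})}{\psi(h')}\downarrow\theta\qquad\text{as }h\downarrow0.
$$
Choose $h_j\downarrow0$ so that the supremum at $h_j$ exceeds $\theta+1/j$ with probability at most $2^{-j-2}$. Take a continuous $\ell\ge0$ with $\ell\sim\theta\psi$ at $0$ and $\ell\ge(\theta+1/j)\psi$ on $[h_{j+1},h_j]$. If $\ell$ is large enough on $[h_1,T]$, then the event
$$
A=\{\log(Z_T/Z_t)\le\ell(T-t)\text{ for all }t\}
$$
has positive probability. Put
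$$
g_t=-\log Z_t-\ell(T-t),\qquad\Gamma_t=\max_{s\le t}g_s-g_0.
$$
Then $A=\{g_T=\max g\}$. For $t<T$, the conditional law of $g_T$ given $\mathcal F^W_t$ is continuous. So, almost surely on $A$, we have $\Gamma_t<\Gamma_T$ for all $t<T$.

Let $\tau$ be the first time at which $\Gamma$ exceeds an independent standard exponential variable, with $\tau=\infty$ if there is none. Then $W$ remains a Brownian motion, $\Gamma_{t\wedge\tau}$ is the compensator of $I_{\{\tau\le t\}}$, and $M_t=e^{\Gamma_t}I_{\{\tau>t\}}$ is a martingale of finite variation. Define
$$
H=I_AI_{\{\tau\le T\}}+2I_{\{\tau>T\}},\qquad v=P^*(A),\qquad\widehat Y=e^{g_0}Z_TM_T.
$$

*Optimality.* The claim $I_A\le H$ is replicated by the continuous process $V_t=P^*(A\mid\mathcal F_t)$. Let $0\le X'\le H$ be superhedged from $v$ by an admissible $V'$. Since $ZMV'$ is a supermartingale and $E[M_T\mid\mathcal F_T^W]=1$,
$$
E[\widehat YX']\le e^{g_0}v=E[\widehat YI_A].
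$$
On $\{\tau\le T\}$ we have $\widehat Y=0$. On $\{\tau>T\}$ we have $\widehat Y=\exp(\max g-g_T)$, which equals $1$ on $A$ and exceeds $1$ off $A$. Hence
$$
E[X'-I_A]\le E[(1-\widehat Y)(X'-I_A)]\le0,
$$
because the last integrand is nonpositive. So $I_A$ is optimal.

*Uniqueness.* If $X'$ is optimal, the last display forces $X'=I_A$ on $\{\tau\le T\}$. There $V'_\tau\ge V_\tau$, by the $P^*$-supermartingale property of $V'$. The compensation formula gives
$$
E\int_0^{T\wedge\tau}I_{\{V'_s<V_s\}}\,d\Gamma_s=0.
$$
On $A\cap\{\tau>T\}$, the point $T$ lies in the support of $d\Gamma$, so $V'_T\ge V_T=1$ by continuity. Thus $V'_T\ge I_A$ almost surely. Since $V_0'=P^*(A)$, we get $V'_T=I_A$. Then $X'\le I_A$, and optimality gives $X'=I_A$.

*Equality.* We have $D=A\cap\{\tau>T\}$, which has positive probability, and $L=1$ on $D$. Furthermore,
$$
\Gamma_T-\Gamma_t\le\ell(T-t)+\max_{s\ge t}\log(Z_t/Z_s).
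$$
For $k<2$ it follows that, on $\{\tau>t\}$,
$$
p_t(k)\le E[(2-I_A)(\Gamma_T-\Gamma_t)\mid\mathcal F^W_t]\le\big(2-P(A\mid\mathcal F_t^W)\big)\ell(T-t)+C\sqrt{T-t}.
$$
Hence $\gamma\le\theta$ on $D$. Theorem 3.5 (i) gives the reverse inequality. ∎

### 4.2 An Endowment Insurance

The following contract pays $2$ on survival and $1$ on death.

**Theorem 4.2.** *Let $\tau>0$ be independent of $W$, with a continuous distribution and $P(\tau>T)>0$. Suppose that, for some $\kappa>0$ and all small $h$,*
$$
P(T-h<\tau\le T)=\kappa\,\psi(h)\,P(\tau>T).
$$
*Let $H=1+I_{\{\tau>T\}}$ and $0<v<2$.*

*(a) If $\kappa\le2\theta$, the optimal modified claim is unique and is a knock-out option.*

*(b) If $\kappa>2\theta$, no knock-out option is optimal.*

Here $H$ is orthogonal, with $\delta=\kappa$ on $\{\tau>T\}$ and $\delta=0$ on $\{\tau<T\}$. So the factor $2$ in Theorem 3.5 (ii) cannot be improved.

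*Proof.* (a) By Theorem 3.5 (ii), $D\subset\{\tau>T\}$. On that event, $q_t(x)\le2\theta\psi(T-t)$ for $x<2$ and $t$ near $T$. Repeat the proof of (ii) with
$$
m_t=\theta\big(1-(T-t)^{1/4}\big).
$$
At a point of $D$, (5) gives $(1-Y_t)^+=O(\psi(T-t))$, so $\sigma=T$ for a suitable $t_0$. With $s=\log\frac1{T-t}$, we have for large $s$
$$
\frac{\max(N_t,N_t')}{w_t}\ge-\frac{q_t(x)}{2w_t}\ge-\frac{\sqrt{2\log s}}{1-e^{-s/4}}.
$$
The value of $\Psi$ at the right side still has order $1/(s\log s)$. This contradicts (9). Hence $P(D)=0$, and uniqueness follows as in Corollary 3.6.

(b) Suppose that a knock-out option $X$ is optimal. Stop $V$ when it reaches $2$. By optimality, $X=V_T\wedge H$.

Up to $\tau$, every predictable process agrees with an $(\mathcal F_t^W)$-predictable one. The event $\{\tau>T\}$ has positive probability and is independent of $W$. It follows that $V=1+\eta$ up to $\tau$, where $\eta$ is a continuous $(\mathcal F^W_t)$-martingale under $P^*$ with $|\eta|\le1$ and $|\eta_T|=1$. We will show that $\eta$ has no zeros near $T$, and then derive a contradiction.

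For large $n$ put
$$
h_n=2^{-n},\quad t_n=T-h_n,\quad\sigma_n=\inf\{t\ge t_n:\eta_t=0\},\quad A_n=\{\sigma_n\le t_{n+1}\}.
$$
On $A_n$, let $E_n$ and $E_n^*$ denote conditional expectation given $\mathcal F^W_{\sigma_n}$ under $P$ and $P^*$. Put $\mu(dt)=\psi'(T-t)\,dt$. Constants $C$ depend on neither $n$ nor $\omega$.

*Step 1: comparison with holding cash.* On $A_n\cap\{\tau>\sigma_n\}$ the seller can stop trading at $\sigma_n$ and secure the payoff $1\le H$. By optimality, $E_n[(X-1)I_{\{\tau>\sigma_n\}}]\ge0$. On $\{t_n<\tau\le T\}$, inequality (3) and $X\le1$ give
$$
E[X-1\mid\mathcal F_\tau]\le-\eta_\tau^-+C\sqrt{h_n}.
$$
Using independence and dividing by $P(\tau>T)$, we obtain
$$
\kappa\int_{\sigma_n}^TE_n[\eta_t^-]\,\mu(dt)\le E_n[\eta_T]+C\sqrt{h_n}\,\psi(h_n).
$$
Let $\Delta=W_T^*-W^*_{\sigma_n}$. The conditional density of $P$ with respect to $P^*$ is $\exp(\theta\Delta-\theta^2(T-\sigma_n)/2)$. In conditional $L^1(P^*)$, it differs from $1$ by $O(\sqrt{h_n})$ and from $1+\theta\Delta$ by $O(h_n)$. Since $E_n^*[\eta_t]=0$ for $t\ge\sigma_n$, we get
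$$
\frac\kappa2\int_{\sigma_n}^TE_n^*|\eta_t|\,\mu(dt)\le\theta E_n^*[\eta_T\Delta]+C\sqrt{h_n}\,\psi(h_n).\tag{12}
$$

*Step 2: a bound on the profit.* We track $W^*$ with a bounded velocity, as in the follower problem of Beneš, Shepp and Witsenhausen (1980). Fix $1<r<\kappa/(2\theta)$ and put $\chi(z)=\max(-1,\min(1,z/h_n))$. Solve
$$
dJ_t=dW^*_t-r\chi(J_t)\,\mu(dt),\qquad J_{\sigma_n}=0.
$$
Then $\Delta=J_T+r\int_{\sigma_n}^T\chi(J)\,d\mu$. As $J$ is adapted and $\eta$ is a $P^*$-martingale,
$$
E_n^*[\eta_T\Delta]\le E_n^*|J_T|+r\int_{\sigma_n}^TE_n^*|\eta_t|\,\mu(dt).\tag{13}
$$
After the last time at which $|J|\le h_n$, the drift acts towards zero at full strength. Therefore
$$
|J_T|\le h_n+\sup_{h\le T-\sigma_n}\big(|W^*_T-W^*_{T-h}|-r\psi(h)\big)^+.
$$
Choose $\vartheta<1$ with $r'=r^2\vartheta>1$. On $[\vartheta^{j+1}h_n,\vartheta^jh_n]$ we have
$$
r\psi(h)\ge\sqrt{\vartheta^jh_n}\,\sqrt{2r'\log\log(1/h_n)}.
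$$
A Brownian motion $B$ satisfies $E[(\sup_{t\le1}|B_t|-z)^+]\le Ce^{-z^2/2}$ for $z\ge0$. Scaling and summing over $j\ge0$ give
$$
E_n^*|J_T|\le h_n+C\sqrt{h_n}\,n^{-r'}.
$$
Insert this and (13) into (12). We have $\kappa/2>r\theta$, the function $t\mapsto E_n^*|\eta_t|$ is nondecreasing, and $\mu([t_{n+1},T])=\psi(h_{n+1})\ge\sqrt{h_n}$. Hence
$$
E_n^*|\eta_{t_{n+1}}|\le e_n:=C\big(n^{-r'}+\psi(h_n)\big)\quad\text{on }A_n,\qquad\text{and}\quad\sum_ne_n<\infty.\tag{14}
$$

*Step 3: the contradiction.* From $t_n$ until $\sigma_n$, the process $|\eta|$ is a $P^*$-martingale. So (14) implies
$$
E^{P^*}\big[|\eta_{t_{n+1}}|\,\big|\,\mathcal F^W_{t_n}\big]\le|\eta_{t_n}|+e_n.
$$
Iterating this and using (14) once more, we find that on $A_n$
$$
1=E_n^*|\eta_T|\le\sum_{j\ge n}e_j.
$$
Thus $P(A_n)=0$ for all large $n$, and there is a deterministic $t<T$ such that $\eta$ has no zero in $[t,T]$. Then $\eta_T=\operatorname{sgn}\eta_t$, and the martingale property gives $\eta_t=\eta_T$.

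Since $v<2$, the event $\{\eta_t=-1,\ \tau>t\}$ has positive probability. On it $V_t=0$, hence $X=0$, and $Y_T\ge1$ by (2). Apply the deflator property to the admissible process $\mathcal E(jW^*)$. On this event it gives $Y_t\ge e^{j\theta(T-t)}$ for every $j\in\mathbb N$, which is impossible. ∎

**Remark 4.3.** The examples also show that the hypotheses of Corollary 3.6 (a) are needed.

- Multiplying $H$ and $v$ in Theorem 4.2 (b) by a small constant makes $\gamma$ uniformly small. So $\gamma=0$ cannot be replaced by any positive bound.
- In Theorem 4.1, the estimate of $\Gamma_T-\Gamma_t$ gives $\delta\le\theta$ on $D$. So orthogonality cannot be omitted from Theorem 3.5 (ii).
- If $\theta=0$, $v=1$ and $\tau$ is exponential, the endowment is regular, yet $X=1$ is optimal. So some risk premium is necessary.

In conclusion, incompleteness by itself does not make the expected shortfall hedge randomize. When a risk premium persists until maturity, a partial loss is possible only if the remaining uncertainty about the claim reaches the scale of the law of the iterated logarithm.
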